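\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\bK}{\mathbf K}
\newcommand{\fs}{f^\star}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimax Hierarchical Forecasting with Operator-Valued Kernels\\
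under Temporal Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge regression with an operator-valued kernel yields coherent forecasts of a
hierarchical time series, but the excess-risk bound of \citet{yang} for this
method assumes independent observations. We prove an expected excess-risk bound
for every stationary process with martingale-difference noise, using an average
of ridge fits over training windows of different lengths. The bound gives the
minimax forecasting rate, with no logarithmic gap, jointly in the sample size,
the noise level, the memory time of the covariates, and any test horizon up to
that memory time. Memory has no cost when the source exponent is at most $1/2$.
For smoother targets it has a cost, whose order we determine. Without averaging,
the predictor can be polynomially slower. Under $\beta$-mixing, we also give a
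high-probability bound for the original predictor, which sharpens the earlier
bound even for independent data.
\end{abstract}

\section{Introduction}

A \emph{hierarchical time series} records one quantity at several resolutions,
such as sales by product, by category and in total. Its forecasts are
\emph{coherent} when they add up in the same way as the data. Coherence is
classically obtained by correcting separately fitted forecasts
\citep{hyndman,wick}. \citet{yang} obtain it instead from an operator-valued
kernel (OVK) with values in the coherent subspace, and call the resulting ridge
predictor RVVKRR.

Their statistical guarantee holds for $T$ i.i.d.\ bounded observations and a
regularization parameter $\lambda\gtrsim T^{-1/2}$. Under a source condition
of order $r\in(0,1]$, it gives the rate $T^{-\min\{r,\,2r/(2r+1)\}}$. They leave
dependent observations as an open problem. This case arises as soon as the
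covariates contain lagged values of the series.

For independent data and a capacity exponent $p$, the benchmark is the faster
rate $T^{-2r/(2r+p)}$ \citep{cdv,fs,li}. \citet{mr} give a bound in expectation
that is effective down to $\lambda\asymp1/T$ and has the right order for
$r\le1/2$. For weakly dependent data, \citet{bz} replace $T$ by an effective
sample size, which is polynomially smaller under polynomial mixing.
\citet{ziemann} remove the mixing time from the leading term after a burn-in,
under a norm-comparison condition. For Markov chains, \citet{kach1} obtain the
rate $T^{-1/2}$ under uniform ergodicity. \citet{kach2} reach $T^{-2r/(2r+p)}$
for $r\ge1/2$ and large $T$, assuming a spectral gap and a contraction property.
All these results for dependent data need the process to mix within the sample.
In contrast, \citet{han} show that the next state of a finite Markov chain can
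be predicted with no mixing assumption, at a logarithmic price.

In this work, we determine the price of dependence for kernel forecasting.
First, we bound the expected error on the $H$ observations that follow the
training sample, for every stationary process with martingale-difference noise,
every $r\in(0,1]$ and every $\lambda\gtrsim H/T$. Second, we prove matching
lower bounds. For $r>1/2$, covariates with memory time at most $\tau\le T$, and
$H\le\tau$, the minimax rate is
\[
T^{-\frac{2r}{2r+p}}
+T^{-\frac1{1+p}}\Big(\frac\tau T\Big)^{\frac{(2r-1)p}{1+p}}
+\frac HT\Big(\frac\tau T\Big)^{2r-1},
\]
while for $r\le1/2$ it does not depend on $\tau$. To our knowledge, these rates
are new even for scalar outputs. Third, we study RVVKRR itself. It can miss the
minimax rate on stationary data, but under $\beta$-mixing it satisfies a
stronger form of the bound of \citet{yang}.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:pred} defines
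the predictor. Section~\ref{sec:stat} states the results. The upper bounds are
proved in Appendix~\ref{app:upper} and the lower bounds in
Appendix~\ref{app:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hierarchical Time Series Forecasting}
The bottom-level series $Y_t^b\in\mathbb R^{d_b}$ determines the full series
through $Y_t=SY_t^b$, where $S\in\{0,1\}^{d\times d_b}$ is a known aggregation
matrix. The coherent forecasts are the elements of $\cY=\im(S)$. More
generally, $S$ may be any nonzero bounded operator with closed range between
real separable Hilbert spaces. The covariate $X_t$ used to predict $Y_t$ lies in
a Polish space $\cX$.

\subsection{Operator-Valued Kernels}
An OVK $K$ with values in the bounded operators on $\cY$ defines a Hilbert space
$\cH$ of functions from $\cX$ to $\cY$, together with operators
$K_x:\cY\to\cH$ such that $f(x)=K_x^*f$ and $K(x,x')=K_x^*K_{x'}$
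\citep{carmeli}. Every $f\in\cH$ therefore produces coherent forecasts. We take
$\cH$ separable and $x\mapsto K_x$ measurable.

For a probability measure $\rho$ on $\cX$, let $\|\cdot\|_\rho$ be the norm of
$L^2(\rho;\cY)$. The covariance operator on $\cH$ and the integral operator on
$L^2(\rho;\cY)$ are $\Sigma=\int K_xK_x^*\,d\rho(x)$ and
$L_Kh=\int K_xh(x)\,d\rho(x)$. We use two standard measures of complexity, the
effective dimension and the log-determinant:
\[
\cN(\lambda)=\tr\big(\Sigma(\Sigma+\lambda I)^{-1}\big),\qquad
\cD(\lambda)=\log\det(I+\Sigma/\lambda)=\int_\lambda^\infty\cN(s)\,\frac{ds}s .
\]
If $\cN(s)\le Qs^{-p}$ for all $s>0$, then $\cD(\lambda)\le Q\lambda^{-p}/p$.
In all cases $\cD(\lambda)\le\tr(\Sigma)/\lambda$.

\section{Reconciled Forecasting with Window-Averaged VVKRR}\label{sec:pred}

We observe $(X_t,Y_t)_{t=1}^T$ and use the fitted predictor during the next
$H$ steps, where $1\le H\le T$. For $\lambda>0$ and $n\le T$, the ridge fit on
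the $n$ most recent observations is
\[
\hat f_{[n]}=\argmin_{f\in\cH}\ \frac1T\sum_{t=T-n+1}^T\|f(X_t)-Y_t\|^2
+\lambda\|f\|_\cH^2 .
\]
RVVKRR is $\hat f=\hat f_{[T]}$. The \emph{window-averaged predictor} is
\begin{equation}\label{eq:avg}
\bar f=\frac1m\sum_{j=0}^{m-1}\hat f_{[n_j]},\qquad
m=\Big\lceil\frac T{2H}\Big\rceil,\quad n_j=T-(m-1-j)H .
\end{equation}
All windows are longer than $T/2$. Since $\bar f\in\cH$, its forecasts are
coherent.

When $\dim\cY<\infty$, computing $\bar f$ takes one dense ridge solve. Order the
observations from newest to oldest, stack the outputs in $\mathbf y$, and let
$UU^\top$ be the Cholesky factorization of the block Gram matrix plus
$\lambda TI$. By triangularity, $\hat f_{[n]}$ has coefficients
$U^{-\top}P_nU^{-1}\mathbf y$, where $P_n$ keeps the first $n$ blocks. Averaging
only changes the diagonal matrix in the middle.

\begin{remark}
Averaging over window lengths is the Ces\`aro device used by \citet{han} to turn
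a cumulative loss into a next-step risk. For $H=1$, $r\le1/2$ and bounded
outputs, a bound similar to ours follows by combining it with the regret bounds
of \citet{vovk} and \citet{aw}. Those bounds depend on the norm of the
comparator in $\cH$, and give no faster rate when $r>1/2$.
\end{remark}

\section{Statistical Analysis}\label{sec:stat}

\subsection{Statistical Setting}
The model is $Y_t=S(g^\star(X_t)+\xi_t)$. We write $\fs=S\circ g^\star$ and
$\eps_t=S\xi_t$. The information available when $Y_t$ is predicted is
$\cG_{t-1}=\sigma(X_1,Y_1,\dots,X_{t-1},Y_{t-1},X_t)$.

\begin{assumption}\label{as:stat}
The process $(X_t,Y_t)_{t\ge1}$ is strictly stationary, and $X_t$ has law $\rho$.
\end{assumption}
\begin{assumption}\label{as:ovk}
$\tr(K_x^*K_x)\le\kappa$ for all $x\in\cX$.
\end{assumption}
\begin{assumption}\label{as:noise}
$\E\|\eps_t\|^2<\infty$, $\E[\eps_t\mid\cG_{t-1}]=0$, and
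$\E[\langle\eps_t,y\rangle^2\mid\cG_{t-1}]\le\sigma^2\|y\|^2$ for all $y\in\cY$.
\end{assumption}
\begin{assumption}\label{as:source}
$\fs=L_K^rh^\star$ with $0<r\le1$ and $\|h^\star\|_\rho\le R$.
\end{assumption}

These assumptions follow from those of \citet{yang}. They also allow nonlinear
autoregressions, unbounded targets, and noise with only two moments. For a
predictor $\tilde f$ built from the first $T$ observations, define
\[
\cE_H(\tilde f)=\frac1H\sum_{t=T+1}^{T+H}\E\|\tilde f(X_t)-\fs(X_t)\|^2,
\qquad \cE_\infty(\tilde f)=\E\|\tilde f-\fs\|_\rho^2 .
\]
By Assumption~\ref{as:noise}, $\cE_H(\tilde f)$ is the expected mean squared
error of $\tilde f$ on the test window minus that of $\fs$. For i.i.d.\ data,
$\cE_H=\cE_\infty$ is the expectation of the excess risk studied by
\citet{yang}.

Let $\alpha(k)\le\beta(k)$ be the strong mixing and absolute regularity
coefficients between $(X_t)_{t\le n}$ and $(X_t)_{t\ge n+k}$, maximized over
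$n$. They are not assumed to tend to zero.

\begin{definition}[Memory Time]
Let $\tau_{\rm var}\ge1$ be the least number such that
$\Var(\sum_{t\le n}u(X_t))\le\tau_{\rm var}\,n\Var(u(X_1))$ for all $n\le T$ and
all real $u\in L^2(\rho)$. The memory time is
\[
\tau=\min\Big\{\tau_{\rm var},\ \min_{k\ge1}\big(k+T\alpha(k)\big)\Big\}.
\]
\end{definition}
Every stationary process has $\tau\le T$, and i.i.d.\ covariates have $\tau=1$.
For a Markov chain, $\tau$ is at most twice the inverse of the absolute spectral
gap. If $\alpha(k)\le k^{-\gamma}$, the choice $k=\lceil T^{1/(1+\gamma)}\rceil$
gives $\tau\le3T^{1/(1+\gamma)}$.

\subsection{Main Results}

\begin{theorem}[Excess-risk Bound]\label{thm:main}
Under Assumptions~\ref{as:stat}--\ref{as:source}, for all $1\le H\le T$ and
$\lambda\ge3\kappa H/T$,
\[
\cE_H(\bar f)\le\frac{12\,\sigma^2\cD(\lambda)}T
+136\,R^2\lambda^{2r}\Big(1+\frac{\kappa\tau}{\lambda T}\Big)^{\max\{2r-1,\,0\}}.
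\]
\end{theorem}

Neither $\tau$ nor $H$ multiplies the estimation error. Memory affects only the
approximation error, and only when $r>1/2$. A related separation between bias
and variance was found by \citet{bresler} for finite-dimensional regression on
Markov chains.

The next result shows that this dependence on $\tau$ and $H$ is optimal.
Normalize $\kappa=R=1$, and let $0<p\le1$ and $\eta=\sigma^2/T\in(0,1]$. Let
$\cP$ be the set of laws that satisfy
Assumptions~\ref{as:stat}--\ref{as:source} and $\cN(s)\le2s^{-p}$ for all $s>0$.
The lower bounds use the linear kernel
\begin{equation}\label{eq:lin}
\cX=\{x\in\ell^2:\|x\|\le1\},\qquad
K(x,x')=\langle x,x'\rangle\,y_0\otimes y_0,
\end{equation}
where $y_0$ is a unit vector in $\im(S)$. Define
\[
\psi(H,\bar\tau)=\eta^{\frac{2r}{2r+p}}+
\begin{cases}
(H/T)^{2r}, & r\le1/2,\\[3pt]
\eta^{\frac1{1+p}}(\bar\tau/T)^{\frac{(2r-1)p}{1+p}}
+(H/T)(\bar\tau/T)^{2r-1}, & r>1/2.
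\end{cases}
\]

\begin{theorem}[Minimax Rates]\label{thm:minimax}
For the kernel \eqref{eq:lin}, the following hold with constants that depend
only on $r$ and $p$, and on $\gamma$ in (ii). The infima are over all predictors.
\begin{enumerate}
\item[(i)] Let $1\le H\le\bar\tau\le T$. Over the laws in $\cP$ with
$\tau\le\bar\tau$, we have
$\inf_{\tilde f}\sup\cE_H(\tilde f)\asymp\psi(H,\bar\tau)$.
\item[(ii)] Let $\gamma>0$ and $1\le H\le\bar\tau=T^{1/(1+\gamma)}$. The same
holds over the laws in $\cP$ with $\alpha(k)\le k^{-\gamma}$ for all $k\ge1$.
\item[(iii)] Let $1\le k\le T/2$. Over the laws in $\cP$ for which
$(X_t,\eps_t)$ is a Markov chain whose kernel $P$ and stationary law $\pi$
satisfy $P^k(z,\cdot)\ge\pi/2$ for all $z$, we have
$\inf_{\tilde f}\sup\cE_\infty(\tilde f)\asymp\eta^{2r/(2r+p)}+(k/T)^{2r}$.
\end{enumerate}
The upper bounds hold for every OVK with $\kappa=1$. They are attained by
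$\bar f$ with a suitable $\lambda$, and with $H=2k$ in (iii).
\end{theorem}

Consider $H=\sigma=1$. If $r\le1/2$, forecasting an arbitrary stationary process
has the same minimax rate as regression with independent data. If $r>1/2$, the
rate $T^{-2r/(2r+p)}$ holds exactly when $\bar\tau\lesssim T^{1-1/(2r+p)}$, or,
in case (ii), when $\gamma\ge1/(2r+p-1)$. For $r=p=1$, even the non-summable
decay $\alpha(k)\le k^{-1/2}$ is enough. At $\bar\tau=T$ the rate is
$T^{-1/(1+p)}$, so no predictor benefits from smoothness beyond $r=1/2$.

\begin{remark}
The middle term of $\psi$ reflects that $\rho$ is unknown: the target may owe
its smoothness to a regime that the sample never visits. For $r<1/2$, the lower
bounds $(H/T)^{2r}$ and $(k/T)^{2r}$ use the absence of a sup-norm constraint
in $\cP$. Finally, $\cD$ cannot be replaced by a constant multiple of $\cN$ in
Theorem~\ref{thm:main}; see Appendix~\ref{app:logdet}.
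\end{remark}

It is natural to ask whether RVVKRR itself satisfies Theorem~\ref{thm:main}.
It does not, however it is tuned.

\begin{proposition}[Failure without Averaging]\label{prop:fail}
Take the kernel \eqref{eq:lin}, $r=1/2$, $p=\sigma=1$ and $T\ge8$. For every
$\lambda>0$, some law in $\cP$ has $\cE_1(\hat f)\ge T^{-1/3}/1152$. The minimax
rate over $\cP$ is $T^{-1/2}$.
\end{proposition}

When the covariates mix, RVVKRR does admit a high-probability bound in the norm
used by \citet{yang}.

\begin{proposition}[High-probability Bound for RVVKRR]\label{prop:hp}
Suppose that Assumptions~\ref{as:stat}--\ref{as:source} hold, that
$\|\eps_t\|\le M_S$, and, if $r<1/2$, that $\|\fs(X_t)\|\le B_S$ almost surely.
Let $\delta\in(0,1)$ and $1\le k\le T$ satisfy $T\beta(k)\le k\delta/4$, and let
$\lambda\ge\kappa k\log(4T/\delta)/T$. With probability at least $1-\delta$,
\[
\|\hat f-\fs\|_\rho^2\le C\Big[\frac{\log(4/\delta)}T
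\big(\sigma^2\cN(\lambda)+M_S^2+kB_S^2\mathbf 1_{\{r<1/2\}}\big)
+R^2\lambda^{2r}\Big],
\]
where $C$ is a numerical constant.
\end{proposition}

\begin{remark}
For i.i.d.\ data and $\lambda\ge8\kappa\log(4/\delta)/\sqrt T$, the bound of
\citet{yang} is
\[
\frac{128\log^2(4/\delta)}T\Big(\sigma_S^2\cN(\lambda)
+\frac\kappa\lambda(3B_S^2+M_S^2)\Big)+2R^2\lambda^{2r},
\qquad\sigma_S^2=\E\|S\xi_t\|^2 .
\]
Their condition on $\lambda$ implies ours with $k=1$. In the informative range
$\lambda\le\kappa$, Proposition~\ref{prop:hp} implies their bound up to a
numerical constant. It removes the factor $\kappa/\lambda$ and one logarithm,
and gives the rate $T^{-2r/(2r+p)}$ whenever $2r+p>1$. The hierarchy also enters
more mildly: if $\Sigma_\xi$ is the noise covariance, then
$\sigma^2=\|S\Sigma_\xi S^\top\|_{\rm op}$ replaces
$\sigma_S^2=\tr(S\Sigma_\xi S^\top)$. As in \citet{kach2}, it is the martingale
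structure that keeps the mixing time out of the term $\sigma^2\cN(\lambda)$.
\end{remark}

\section{Conclusion}
Averaging RVVKRR over training windows preserves coherence and gives a
minimax-optimal forecaster for stationary data. Temporal dependence limits only
the benefit of smoothness beyond $r=1/2$. Our tuning of $\lambda$ uses the
parameters of the class, and a data-driven choice remains to be analyzed. The
exact rate for finite test windows longer than the memory time also remains
open.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi} Abbasi-Yadkori, Y., P\'al, D., and
Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits.
\emph{NeurIPS}.
\bibitem[Araki(1990)]{araki} Araki, H. (1990). On an inequality of Lieb and
Thirring. \emph{Lett. Math. Phys.}, 19.
\bibitem[Azoury and Warmuth(2001)]{aw} Azoury, K. and Warmuth, M. (2001).
Relative loss bounds for on-line density estimation with the exponential family
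of distributions. \emph{Mach. Learn.}, 43.
\bibitem[Bach(2017)]{bach} Bach, F. (2017). On the equivalence between kernel
quadrature rules and random feature expansions. \emph{JMLR}, 18.
\bibitem[Blanchard and Zadorozhnyi(2019)]{bz} Blanchard, G. and Zadorozhnyi, O.
(2019). Concentration of weakly dependent Banach-valued sums and applications to
statistical learning methods. \emph{Bernoulli}, 25.
\bibitem[Bresler et~al.(2020)]{bresler} Bresler, G., Jain, P., Nagaraj, D.,
Netrapalli, P., and Wu, X. (2020). Least squares regression with Markovian data:
fundamental limits and algorithms. arXiv:2006.08916.
\bibitem[Caponnetto and De~Vito(2007)]{cdv} Caponnetto, A. and De Vito, E.
(2007). Optimal rates for the regularized least-squares algorithm.
\emph{Found. Comput. Math.}, 7.
\bibitem[Carmeli et~al.(2006)]{carmeli} Carmeli, C., De Vito, E., and Toigo, A.
(2006). Vector valued reproducing kernel Hilbert spaces of integrable functions
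and Mercer theorem. \emph{Anal. Appl.}, 4.
\bibitem[Dehling and Philipp(1982)]{dp} Dehling, H. and Philipp, W. (1982).
Almost sure invariance principles for weakly dependent vector-valued random
variables. \emph{Ann. Probab.}, 10.
\bibitem[Desautels et~al.(2014)]{desautels} Desautels, T., Krause, A., and
Burdick, J. (2014). Parallelizing exploration-exploitation tradeoffs in Gaussian
process bandit optimization. \emph{JMLR}, 15.
\bibitem[Fischer and Steinwart(2020)]{fs} Fischer, S. and Steinwart, I. (2020).
Sobolev norm learning rates for regularized least-squares algorithms.
\emph{JMLR}, 21.
\bibitem[Gill and Levit(1995)]{gl} Gill, R. and Levit, B. (1995). Applications
of the van Trees inequality: a Bayesian Cram\'er--Rao bound.
\emph{Bernoulli}, 1.
\bibitem[Han et~al.(2021)]{han} Han, Y., Jana, S., and Wu, Y. (2021). Optimal
prediction of Markov chains with and without spectral gap. arXiv:2106.13947.
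\bibitem[Hyndman et~al.(2011)]{hyndman} Hyndman, R., Ahmed, R., Athanasopoulos,
G., and Shang, H. (2011). Optimal combination forecasts for hierarchical time
series. \emph{Comput. Statist. Data Anal.}, 55.
\bibitem[Kachaiev et~al.(2026a)]{kach1} Kachaiev, O., Villa, S., and Rosasco, L.
(2026a). Learning ergodic dynamical systems from a finite trajectory.
arXiv:2607.22399.
\bibitem[Kachaiev et~al.(2026b)]{kach2} Kachaiev, O., Brogat-Motte, L., Villa,
S., and Rosasco, L. (2026b). Markov chain convergence in kernel-induced
geometry. arXiv:2610.13916.
\bibitem[Lai and Wei(1982)]{lw} Lai, T.~L. and Wei, C.~Z. (1982). Least squares
estimates in stochastic regression models with applications to identification
and control of dynamic systems. \emph{Ann. Statist.}, 10.
\bibitem[Li et~al.(2024)]{li} Li, Z., Meunier, D., Mollenhauer, M., and Gretton,
A. (2024). Towards optimal Sobolev norm rates for the vector-valued regularized
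least-squares algorithm. \emph{JMLR}, 25.
\bibitem[Mourtada and Rosasco(2022)]{mr} Mourtada, J. and Rosasco, L. (2022). An
elementary analysis of ridge regression with random design. arXiv:2203.08564.
\bibitem[Pinelis(1994)]{pinelis} Pinelis, I. (1994). Optimum bounds for the
distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22.
\bibitem[Vovk(2001)]{vovk} Vovk, V. (2001). Competitive on-line statistics.
\emph{Int. Stat. Rev.}, 69.
\bibitem[Wickramasuriya et~al.(2019)]{wick} Wickramasuriya, S., Athanasopoulos,
G., and Hyndman, R. (2019). Optimal forecast reconciliation for hierarchical and
grouped time series through trace minimization. \emph{JASA}, 114.
\bibitem[Yang et~al.(2026)]{yang} Yang, J., Fermanian, A., Boyer, C., and Biau,
G. (2026). Hierarchical time series forecasting with operator-valued kernels.
arXiv:2610.18196.
\bibitem[Yu(1994)]{yu} Yu, B. (1994). Rates of convergence for empirical
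processes of stationary mixing sequences. \emph{Ann. Probab.}, 22.
\bibitem[Ziemann et~al.(2024)]{ziemann} Ziemann, I., Tu, S., Pappas, G., and
Matni, N. (2024). Sharp rates in dependent learning theory: avoiding sample size
deflation for the square loss. arXiv:2402.05928.
\end{thebibliography}

\appendix

\section{Excess-Risk Bounds and Proofs}\label{app:upper}

\paragraph{Notation for linear operators.}
Write $\|u\|_W^2=\langle u,Wu\rangle$ and
\[
\mu=\lambda T,\qquad A_t=K_{X_t}K_{X_t}^*,\qquad
V_n=\mu I+\sum_{t\le n}A_t,\qquad D_n=\log\det(V_n/\mu).
\]
For $0\le a\le n$, define $\bK_{a,n}:\cY^{n-a}\to\cH$ by
$\bK_{a,n}c=\sum_{t=a+1}^nK_{X_t}c_t$. The operator
$\bK_{a,n}\bK_{a,n}^*=V_n-V_a$ has norm at most $(n-a)\kappa$. Since
$\|u\|_{V_n}^2=\|\bK_{0,n}^*u\|^2+\mu\|u\|^2$, the Cauchy--Schwarz inequality
gives
\begin{equation}\label{eq:cs}
\|\bK_{0,n}c+g\|_{V_n^{-1}}^2
=\sup_{\|u\|_{V_n}\le1}\langle u,\bK_{0,n}c+g\rangle^2
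\le\|c\|^2+\|g\|^2/\mu .
\end{equation}

\paragraph{Comparison function.}
Let $(s_j,\phi_j)$ be the orthonormal eigenpairs of $L_K$ with $s_j>0$, and let
$h_j=\langle h^\star,\phi_j\rangle_\rho$. The functions
$u_j=s_j^{-1/2}\int K_x\phi_j(x)\,d\rho(x)$ are orthonormal in $\cH$, satisfy
$\Sigma u_j=s_ju_j$, and equal $\sqrt{s_j}\phi_j$ almost everywhere. We fix
$f\in\cH$ as follows. If $r\ge1/2$, let $f=\sum_js_j^{r-1/2}h_ju_j$, which equals
$\fs$ almost everywhere. If $r<1/2$, let
$f=\sum_js_j^{r+1/2}(s_j+\lambda)^{-1}h_ju_j$, so that
\begin{equation}\label{eq:approx}
\|f-\fs\|_\rho^2+\lambda\|f\|^2
=\sum_j\frac{\lambda s_j^{2r}}{s_j+\lambda}h_j^2\le R^2\lambda^{2r}.
\end{equation}
Let $b_t=\fs(X_t)-f(X_t)$, and let $f_n=V_n^{-1}\bK_{0,n}Y$ be the ridge fit on
the \emph{first} $n$ observations. Then
\begin{equation}\label{eq:normal}
V_n(f_n-f)=\bK_{0,n}(b+\eps)-\mu f .
\end{equation}
Put $\Phi_n=\|f_n-f\|_{V_n}^2$ and $\Psi_n=\|\bK_{0,n}b-\mu f\|_{V_n^{-1}}^2$.
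By \eqref{eq:normal} and \eqref{eq:cs},
\begin{equation}\label{eq:phi}
\Phi_n\le2\|\bK_{0,n}\eps\|_{V_n^{-1}}^2+2\Psi_n,\qquad
\Psi_n\le\sum_{t\le n}\|b_t\|^2+\mu\|f\|^2 .
\end{equation}
In particular, these variables are integrable.

\subsection{Auxiliary Results}

The first lemma is a second-moment form of the self-normalization argument of
\citet{lw} and \citet{abbasi}.

\begin{lemma}\label{lem:noise}
For $0\le a\le n$, we have
$\E\|\bK_{a,n}\eps\|_{V_n^{-1}}^2\le\sigma^2\E[D_n-D_a]$. For $n\ge T$, we have
$\E D_n\le(n/T)\cD(\lambda)$.
\end{lemma}
\begin{proof}
For positive trace-class operators $A$ and $B$, concavity gives
\begin{equation}\label{eq:tangent}
\log\det(I+A)\le\log\det(I+B)+\tr\big((I+B)^{-1}(A-B)\big).
\end{equation}
Hence $\tr(V_t^{-1}A_t)\le D_t-D_{t-1}$. For $t>a$, the variables $V_t$,
$K_{X_t}$ and $\bK_{a,t-1}\eps$ are $\cG_{t-1}$-measurable. By
Assumption~\ref{as:noise},
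\[
\E\big[\|\bK_{a,t}\eps\|_{V_t^{-1}}^2\mid\cG_{t-1}\big]
\le\|\bK_{a,t-1}\eps\|_{V_t^{-1}}^2+\sigma^2\tr(V_t^{-1}A_t).
\]
Since $V_t^{-1}\preceq V_{t-1}^{-1}$, the first claim follows by induction on
$t$. For the second, take expectations in \eqref{eq:tangent} with
$I+A=V_n/\mu$ and $B=n\Sigma/\mu$, and use $\log(1+cx)\le c\log(1+x)$ for
$c=n/T\ge1$.
\end{proof}

The next lemma charges the error on a whole test window to the decrease of
$\Phi$. The idea that a batch costs only a constant factor when it changes $V_n$
little also appears in batched bandits \citep{desautels}. Here the noise may
influence later covariates in the same batch.

\begin{lemma}\label{lem:block}
If $\mu\ge3\kappa H$, then for every $n$,
\[
\frac12\sum_{t=n+1}^{n+H}\E\|f_n(X_t)-\fs(X_t)\|^2
\le\E[\Phi_n-\Phi_{n+H}]+H\|f-\fs\|_\rho^2+2\sigma^2\E[D_{n+H}-D_n].
\]
\end{lemma}
\begin{proof}
Write $\bK=\bK_{n,n+H}$, $V'=V_{n+H}$ and $e=f_n-f$, and restrict $b$ and $\eps$
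to the indices $n<t\le n+H$. Let $v=\bK^*e$ and $\Delta=v-b$, so that
$\Delta_t=f_n(X_t)-\fs(X_t)$. By \eqref{eq:normal},
\[
V'(f_{n+H}-f)=V_ne+\bK(b+\eps)=V'e+\bK(\eps-\Delta).
\]
Taking the squared $V'^{-1}$-norm yields
\begin{align*}
\Phi_{n+H}&=\Phi_n+\|v\|^2+2\langle v,\eps-\Delta\rangle
+\|\bK(\eps-\Delta)\|_{V'^{-1}}^2\\
&=\Phi_n+\|b\|^2-\|\Delta\|^2+2\langle v,\eps\rangle
+\|\bK(\eps-\Delta)\|_{V'^{-1}}^2 .
\end{align*}
Because $V'\succeq\mu I+\bK\bK^*$, we have
$\|\bK^*V'^{-1}\bK\|_{\rm op}\le\kappa H/(\mu+\kappa H)\le1/4$. The last term
above is therefore at most $2\|\bK\eps\|_{V'^{-1}}^2+\|\Delta\|^2/2$. Each
$v_t=e(X_t)$ is $\cG_{t-1}$-measurable and square integrable, so
$\E\langle v,\eps\rangle=0$. Take expectations and apply Lemma~\ref{lem:noise}.
\end{proof}

The following estimate is the only place where the memory time enters. It
requires no concentration of the empirical covariance. Its first part is a
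Maurey-type sampling argument, as used in kernel quadrature \citep{bach}. Set
$\nu=\lambda+\kappa\tau/T$.

\begin{lemma}\label{lem:memory}
Let $g=\int K_xh(x)\,d\rho(x)$ with $h\in L^2(\rho;\cY)$. For $T/2\le n\le T$,
we have $\mu\,\E\|g\|_{V_n^{-1}}^2\le16\,\nu\|h\|_\rho^2$.
\end{lemma}
\begin{proof}
Assume $\|h\|_\rho=1$, and let $z_a=\mu\|g\|_{V_a^{-1}}^2$, which is
nonincreasing in $a$. We treat the two terms in the definition of $\tau$
separately.

\emph{Variance bound.} Take $c_t=h(X_t)/n$. By \eqref{eq:cs},
$z_n\le\mu\|c\|^2+\|g-\bK_{0,n}c\|^2$. The mean of $\bK_{0,n}c$ is $g$, and
$\E\|K_{X_1}h(X_1)\|^2\le\kappa$. Applying the definition of $\tau_{\rm var}$ to
each coordinate in an orthonormal basis of $\cH$ gives
\[
\E z_n\le(\mu+\kappa\tau_{\rm var})/n\le2(\lambda+\kappa\tau_{\rm var}/T).
\]

\emph{Mixing bound.} We use the covariance inequality of
\citet[Lemma~2.2]{dp}: bounded Hilbert-valued variables $U,U'$ whose
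$\sigma$-fields have strong mixing coefficient $\alpha$ satisfy
$|\E\langle U',U-\E U\rangle|\le10\alpha\|U\|_\infty\|U'\|_\infty$. Fix $k\ge1$
and $a\ge0$, and put
\[
U=\frac1k\sum_{t=a+k+1}^{a+2k}A_t,\qquad
\Sigma'=\E[U\mid X_1,\dots,X_a],\qquad\zeta=\|\Sigma'-\Sigma\|_{\rm HS}.
\]
Choosing $U'=(\Sigma'-\Sigma)/\zeta$, with $U'=0$ if $\zeta=0$, gives
$\E\zeta\le10\kappa\alpha(k)$.

Let $w=\mu V_a^{-1}g$ and $y=\|w\|_{\Sigma'}$. Since
$0\preceq\mu V_a^{-1}\preceq I$, we have $\|w\|^2\le z_a$. Moreover,
$z_a=\langle g,w\rangle=\langle h,w\rangle_\rho\le\|w\|_\Sigma$. Thus
$z_a^2\le y^2+\zeta z_a$, which implies $z_a\le y+\zeta$. With
$\bK=\bK_{a,a+2k}$, the Woodbury identity gives
\[
z_a-z_{a+2k}
=\frac1\mu\big\langle\bK^*w,(I+\bK^*V_a^{-1}\bK)^{-1}\bK^*w\big\rangle
\ge\frac{\|\bK^*w\|^2}{\mu+2k\kappa}\ge\chi\|w\|_U^2,
\qquad\chi=\frac k{\mu+2k\kappa}.
\]
As $w$ depends only on $X_1,\dots,X_a$, we have
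$\E\|w\|_U^2=\E y^2\ge(\E y)^2$. The numbers
$d_j=\E z_{2kj}-10\kappa\alpha(k)$ therefore satisfy
$d_j-d_{j+1}\ge\chi\max\{d_j,0\}^2$. Whenever $d_{j+1}>0$, this implies
$1/d_{j+1}\ge1/d_j+\chi$. Hence $d_j\le1/(\chi j)$ for all $j\ge1$.

If $n\ge2k$, take $j=\lfloor n/(2k)\rfloor\ge n/(4k)$ to obtain
\[
\E z_n\le10\kappa\alpha(k)+\frac{4(\mu+2k\kappa)}n
\le16\Big(\lambda+\frac{\kappa(k+T\alpha(k))}T\Big).
\]
If $n<2k$, the same bound follows from $z_n\le\|g\|^2\le\kappa$.
\end{proof}

\begin{lemma}\label{lem:bias}
Let $T/2\le n\le T$. Then $\E\Psi_n\le TR^2\lambda^{2r}$ if $r<1/2$, and
$\E\Psi_n\le17\,TR^2\lambda\nu^{2r-1}$ if $r\ge1/2$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:phi} and \eqref{eq:approx}. If $r\ge1/2$,
then $b=0$ almost surely and $\Psi_n=\mu^2\|f\|_{V_n^{-1}}^2$. Split $f=f'+f''$
according to whether $s_j\le\nu$ or $s_j>\nu$. Let $R_1^2$ and $R_2^2$ be the
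corresponding sums of $h_j^2$. Then
$\mu\|f'\|_{V_n^{-1}}^2\le\|f'\|^2\le\nu^{2r-1}R_1^2$. Also,
$f''=\int K_xh(x)\,d\rho(x)$ for $h=\sum_{s_j>\nu}s_j^{r-1}h_j\phi_j$, and
$\|h\|_\rho^2\le\nu^{2r-2}R_2^2$. Lemma~\ref{lem:memory} and Minkowski's
inequality give
$\mu\E\|f\|_{V_n^{-1}}^2\le(R_1+4R_2)^2\nu^{2r-1}\le17R^2\nu^{2r-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
By convexity, and then by stationarity applied to each window in
\eqref{eq:avg},
\[
\cE_H(\bar f)\le\frac1m\sum_{j=0}^{m-1}\cE_H(\hat f_{[n_j]})
=\frac1{mH}\sum_{j=0}^{m-1}\sum_{t=n_j+1}^{n_j+H}
\E\|f_{n_j}(X_t)-\fs(X_t)\|^2 .
\]
The bounds of Lemma~\ref{lem:block} telescope from $n_0$ to $T+H$. By
\eqref{eq:phi} and Lemma~\ref{lem:noise},
$\E\Phi_{n_0}\le2\sigma^2\E D_{n_0}+2\E\Psi_{n_0}$. Therefore
\[
\cE_H(\bar f)\le\frac4{mH}\big(\sigma^2\E D_{T+H}+\E\Psi_{n_0}\big)
+2\|f-\fs\|_\rho^2 .
\]
Since $T+H\le3mH$, Lemma~\ref{lem:noise} bounds the noise term by
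$12\sigma^2\cD(\lambda)/T$. Since $mH\ge T/2$ and $n_0>T/2$,
Lemma~\ref{lem:bias} and \eqref{eq:approx} bound the remaining terms by
$10R^2\lambda^{2r}$ if $r<1/2$, and by $136R^2\lambda\nu^{2r-1}$ if $r\ge1/2$.
\qed

\subsection{Derivation of the Upper Rates in Theorem~\ref{thm:minimax}}
On $\cP$ we have $\cD(\lambda)\le2\lambda^{-p}/p$. Let
$\lambda_1=\eta^{1/(2r+p)}$. In cases (i) and (ii), $\tau\le3\bar\tau$. If
$r\le1/2$, take $\lambda=\max\{3H/T,\lambda_1\}$ in Theorem~\ref{thm:main}.

If $r>1/2$, put $a=(\bar\tau/T)^{2r-1}$, $\lambda_2=(\eta/a)^{1/(1+p)}$ and
$\lambda=\max\{3H/T,\min\{\lambda_1,\lambda_2\}\}$. Then
\[
\cE_H(\bar f)\lesssim\eta\lambda^{-p}+\lambda^{2r}+a\lambda
\lesssim(\eta\lambda_1^{-p}+\lambda_1^{2r})+(\eta\lambda_2^{-p}+a\lambda_2)
+(H/T)^{2r}+aH/T .
\]
This is of order $\psi(H,\bar\tau)$, because $H\le\bar\tau$ implies
$(H/T)^{2r}\le aH/T$.

In case (iii), $2P^k(z,\cdot)-\pi$ is a Markov kernel that preserves $\pi$.
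Hence $P^k$ has norm at most $1/2$ on the centered functions of $L^2(\pi)$, and
$\tau\le1+2\sum_{i\ge1}2^{-\lfloor i/k\rfloor}\le4k$. Also,
$P^i(z,\cdot)\ge\pi/2$ for all $i\ge k$. Conditioning on the training sample
thus gives $\cE_\infty(\bar f)\le4\cE_{2k}(\bar f)$. Apply
Theorem~\ref{thm:main} with $H=2k$ and $\lambda=\max\{6k/T,\lambda_1\}$. \qed

\subsection{Proof of Proposition~\ref{prop:hp}}
We first control the empirical covariance by a Lindeberg replacement argument.
It uses the Araki--Lieb--Thirring inequality \citep{araki}:
$\tr[(A^{1/2}GA^{1/2})^q]\le\tr(A^qG^q)$ for $q\ge1$, a bounded positive operator
$A$ and a positive trace-class operator $G$.

\begin{lemma}\label{lem:lt}
Let $q\ge1$. Let $B_1,\dots,B_J$ be independent positive operators of norm at
most $\mu/q$, with a common trace-class mean $\Gamma$. Then
$F(W)=\tr[(\Gamma^{1/2}W^{-1}\Gamma^{1/2})^q]$ satisfies
$\E F(\mu I+\sum_jB_j)\le F(\mu I+J\Gamma/2)$.
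\end{lemma}
\begin{proof}
Fix $W\succeq\mu I$. Let $Z=W^{-1/2}B_jW^{-1/2}$ and
$G=\E Z=W^{-1/2}\Gamma W^{-1/2}$. We have $0\preceq Z\preceq I/q$, and
$(1+x)^{-q}\le(1+qx)^{-1}\le1-qx/2$ on $[0,1/q]$. Hence
\[
F(W+B_j)=\tr\big[\big((I+Z)^{-1/2}G(I+Z)^{-1/2}\big)^q\big]
\le\tr\big(G^q(I+Z)^{-q}\big)\le\tr\big(G^q(I-qZ/2)\big).
\]
Take expectations and use $1-qx/2\le(1+x/2)^{-q}$ for $x\ge0$. This gives
$\E F(W+B_j)\le\tr(G^q(I+G/2)^{-q})=F(W+\Gamma/2)$. Now replace the $B_j$ one at
a time, conditionally on the others.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hp}]
We may assume $\sigma\le M_S$. Put $\ell=\log(4/\delta)$, $q=\log(4T/\delta)$ and
$W=T(\Sigma+\lambda I)$, so that $\mu\ge\kappa kq\ge\kappa k\ell$. Define
\[
\varphi_1(x)=\tr(K_x^*W^{-1}K_x),\qquad\varphi_2(x)=\|\fs(x)-f(x)\|^2 .
\]
Then $\varphi_1\le U_1=\kappa/\mu$ and $T\E\varphi_1(X_1)=\cN(\lambda)$. The
function $\varphi_2$ is needed only for $r<1/2$. In that case
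\eqref{eq:approx} gives
$\varphi_2\le U_2=2B_S^2+2\kappa R^2\lambda^{2r-1}$ almost everywhere.

\emph{Covariates.} Cut $\{1,\dots,T\}$ into consecutive blocks of length $k$,
the last one possibly shorter. The law of $j$ blocks of the same parity is
within total variation distance $(j-1)\beta(k)$ of the product of their
marginals \citep{yu}. Each event below involves blocks of one parity. We may
therefore treat those blocks as independent, at a total cost of
$T\beta(k)/k\le\delta/4$ in probability.

There are $J\ge T/(3k)$ complete odd blocks. Let $B_j$ be the sum of the $A_t$
over the $j$-th of them, and let $V^\circ=\mu I+\sum_jB_j\preceq V_T$.
Lemma~\ref{lem:lt} with $\Gamma=k\Sigma$ gives
\[
\E\big\|T\Sigma^{1/2}(V^\circ)^{-1}\Sigma^{1/2}\big\|_{\rm op}^q
\le6^q\cN(6\lambda)\le6^q\,T/6 .
\]
By Markov's inequality, this norm is at most $6e<17$ except with probability
$\delta/24$. On that event, $W\preceq18V_T$.

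The sum of $\varphi_i(X_t)$ over a block lies in $[0,kU_i]$, and $e^x\le1+2x$ on
$[0,1]$. By Chernoff's method, the sum over one parity exceeds twice its mean
plus $2kU_i\ell$ with probability at most $e^{-2\ell}\le\delta/16$. Outside a
further event of probability $\delta/4$, we thus have
\begin{equation}\label{eq:sums}
\sum_{t\le T}\varphi_1(X_t)\le2\cN(\lambda)+4,\qquad
\sum_{t\le T}\varphi_2(X_t)\le10TR^2\lambda^{2r}+8k\ell B_S^2
\quad(\text{if }r<1/2).
\end{equation}

\emph{Noise.} Theorem~3.4 of \citet{pinelis} implies the following. If
Hilbert-valued martingale differences satisfy $\|Z_t\|\le a$ and
$\sum_t\E[\|Z_t\|^2\mid\cG_{t-1}]\le v$, then
$\|\sum_tZ_t\|\le\sqrt{2vx}+2ax/3$ with probability at least $1-2e^{-x}$. Apply
this under the original law of the process, with $x=2\ell$, to
\[
Z_t=W^{-1/2}K_{X_t}\eps_t\,
\mathbf 1\Big\{\sum_{s\le t}\varphi_1(X_s)\le2\cN(\lambda)+4\Big\}.
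\]
The indicator is $\cG_{t-1}$-measurable, and we can take $a=M_S/\sqrt\ell$ and
$v=\sigma^2(2\cN(\lambda)+4)$. Outside an event of probability $\delta/8$,
\eqref{eq:sums} therefore implies
$\|\bK_{0,T}\eps\|_{W^{-1}}^2\le C\ell(\sigma^2\cN(\lambda)+M_S^2)$.

\emph{Conclusion.} The excluded events have total probability less than
$\delta$. Outside them, $\hat f=f_T$ satisfies, by \eqref{eq:phi},
\[
T\|\hat f-f\|_\rho^2\le18\Phi_T
\le36\big(18\|\bK_{0,T}\eps\|_{W^{-1}}^2+\Psi_T\big).
\]
If $r\ge1/2$, then $\Psi_T\le18\mu^2\|f\|_{W^{-1}}^2\le18TR^2\lambda^{2r}$. If
$r<1/2$, then $\Psi_T\le11TR^2\lambda^{2r}+8k\ell B_S^2$ by \eqref{eq:phi},
\eqref{eq:approx} and \eqref{eq:sums}. In both cases
$\|f-\fs\|_\rho^2\le R^2\lambda^{2r}$, and the result follows.
\end{proof}

\section{Lower Bounds and Proofs}\label{app:lower}

We use the kernel \eqref{eq:lin} and an orthonormal basis $v_0,v_1,\dots$ of
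$\ell^2$. Targets and noise are multiples of $y_0$. Projecting a predictor on
$y_0$ does not increase its loss, so we identify outputs with scalars. Then
$\cH$ consists of the functions $\langle w,\cdot\rangle$ with norm $\|w\|$, and
$\Sigma=\E[X_1\otimes X_1]$. If $\Sigma w=sw$ with $s>0$, the target
$\langle w,\cdot\rangle$ satisfies Assumption~\ref{as:source} with $R=1$
whenever
\begin{equation}\label{eq:src}
\|w\|^2\le s^{2r-1}.
\end{equation}
Also, $\cN(\lambda)\le\lambda^{-p}\tr(\Sigma^p)$. Unless stated otherwise, the
noise is i.i.d.\ centered Gaussian with variance $\sigma^2$, independent of the
covariates.

\subsection{Proof of the Lower Rates in Theorem~\ref{thm:minimax}}

\paragraph{A rare regime.}
Slowly switching states also appear in the lower bounds of \citet{bresler} and
\citet{han}. For $1\le\theta\le T$, let $q=\theta/(4T)$. Let $(I_t)$ be the
stationary chain on $\{0,1\}$ that, at each step, is redrawn from the
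Bernoulli$(q)$ law with probability $1/\theta$ and otherwise stays in place. A
union bound gives
\begin{equation}\label{eq:hidden}
\mathbb P(I_1=\dots=I_{2T}=0)\ge1-q-2Tq/\theta\ge1/4 .
\end{equation}
Let $(J_t)$ be i.i.d.\ uniform on $\{1,\dots,N\}$ and independent of $(I_t)$. Our
covariates are functions of $(I_t,J_t)$. For $k\ge1$, the $k$-step transition
operator of this chain maps a centered function $u$ to
$(1-1/\theta)^k\E[u\mid I]$. Consequently,
\[
\tau_{\rm var}\le2\theta-1,\qquad
\alpha(k)\le\beta(k)\le2q(1-1/\theta)^k
\le\frac{\gamma^\gamma\theta^{1+\gamma}}T\,k^{-\gamma}.
\]
Put $c_0=1/2$ in case (i) and $c_0=1/(2+\gamma)$ in case (ii). The dependence
constraint then holds if $\theta\le c_0\bar\tau$. It also holds if $\theta=1$,
when the chain is i.i.d. In case (iii) it holds for $\theta=k$, because
$(1-1/k)^k\le1/2$.

\paragraph{First term.}
Let $s=N^{-1/p}$, so that $Ns\le1$. Take $X_t=\sqrt{Ns}\,v_{J_t}$ and
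\[
w=\frac A{\sqrt{Ns}}\sum_{j=1}^N\omega_jv_j,\qquad
\omega\text{ uniform on }\{-1,1\}^N,\qquad A^2\le\eta N/2 .
\]
Then $\fs(X_t)=A\omega_{J_t}$ and $\|w\|^2=A^2/s$. Fix a test time $t>T$. By
Markov's inequality, with probability at least $1/2$ the index $J_t$ occurs
$n\le2T/N$ times in the training sample. Condition on such a design and on the
other signs. Since $nA^2\le\sigma^2$, any guess of $\omega_{J_t}$ is wrong with
probability at least $\mathbb P(Z>1)>1/7$, where $Z$ is standard normal. The
Bayes risk is therefore at least $A^2/14$.

Here $\tr(\Sigma^p)=1$, and \eqref{eq:src} reads $A^2\le N^{-2r/p}$. Choose
$N=\lceil\eta^{-p/(2r+p)}\rceil$ and $A^2=\min\{N^{-2r/p},\eta N/2\}$. This gives
a lower bound of order $\eta^{2r/(2r+p)}$. The data are i.i.d., so it applies in
all three cases.

\paragraph{Middle term.}
Let $r>1/2$ and $a=(\bar\tau/T)^{2r-1}$. If $a<\eta$, the middle term of $\psi$
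is at most $\eta$ and is dominated by the first term. Assume $a\ge\eta$, and let
$\theta=\max\{1,c_0\bar\tau\}$, so that $q^{2r-1}\asymp a$. Keep $s$ and $w$ as
above, and set
\[
X_t=\sqrt{Ns}\,v_{J_t}\ \text{ if }I_t=0,\qquad
X_t=w/\|w\|\ \text{ if }I_t=1 .
\]
Now $w$ is an eigenvector of $\Sigma$ with eigenvalue $(1-q)s+q\ge q$, and the
other $N-1$ nonzero eigenvalues equal $(1-q)s$. Hence
$\tr(\Sigma^p)\le Ns^p+q^p\le2$, and the source condition holds if
$A^2\le sq^{2r-1}$.

The event in \eqref{eq:hidden} is independent of $\omega$, $(J_t)$ and the
noise. On it, the training and test data are those of the previous paragraph.
The Bayes risk is thus at least $A^2/56$. Choose
\[
N=\big\lceil(a/\eta)^{p/(1+p)}\big\rceil,\qquad
A^2=\min\{q^{2r-1}N^{-1/p},\eta N/2\}\asymp\eta^{1/(1+p)}a^{p/(1+p)} .
\]
This is the middle term of $\psi$.

\paragraph{Horizon term.}
Take $X_t=I_tv_1$ and $w=\pm q^{r-1/2}v_1$ with a uniform sign. Both laws belong
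to $\cP$. With probability at least $1/4$ we have $I_1=\dots=I_T=0$, and the
sample is then independent of the sign. On this event, the mean squared error
of any predictor at $v_1$ is at least $q^{2r-1}$. Hence the Bayes value of
$\cE_\infty$ is at least $q^{2r}/4$, and $\theta=k$ completes case (iii).

Given the same event, $I_{T+i}=1$ has probability
$q(1-(1-1/\theta)^i)\ge(q/2)\min\{1,i/\theta\}$. Averaging over $i\le H$ shows
that the Bayes value of $\cE_H$ is at least $q^{2r}\min\{1,H/\theta\}/16$. The
choice $\theta=\max\{1,c_0H\}$ gives the order $(H/T)^{2r}$. The choice
$\theta=\max\{1,c_0\bar\tau\}$ gives the order $(H/T)(\bar\tau/T)^{2r-1}$. This
completes cases (i) and (ii). \qed

\subsection{Necessity of the Log-Determinant}\label{app:logdet}
We adapt the random-sample-size argument of \citet{han}. Take $X_t=I_tv_1$,
$\theta=T$, $r=1/2$ and $\sigma=1$. Let $w=\omega v_1$, where $\omega$ has
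density $\cos^2(\pi\omega/2)$ on $[-1,1]$. For $0\le j<T$, consider the event
that $I_t=0$ for $t\le T-j$ and $I_t=1$ for $T-j<t\le T+1$. These events are
disjoint, and each has probability at least
$\frac14\cdot\frac1{4T}\cdot(1-1/T)^j\ge1/(16eT)$.

The van Trees inequality \citep{gl} bounds the Bayes squared error below by the
inverse of the sum of the sample and prior Fisher informations. On the $j$-th
event this is $1/(j+\pi^2)$. Summing over $j$, every predictor has worst-case
risk $\cE_1\gtrsim(\log T)/T$. Since $\cN\le1$ here, Theorem~\ref{thm:main} with
$\cN$ in place of $\cD$ and $\lambda=3/T$ would give $O(1/T)$, a contradiction.

\subsection{Proof of Proposition~\ref{prop:fail}}
For $r=1/2$ and $p=1$, the source and capacity conditions hold for every
covariate law whenever $\|w\|\le1$. We use periodic covariates, made stationary
by a uniform random phase.

\emph{Case $\lambda\ge1$.} Take $X_t=w=v_0$ and no noise. The risk is
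$\lambda^2/(1+\lambda)^2\ge1/4$.

\emph{Case $\lambda\le T^{-2/3}$.} Let $w=0$, and let $X_t$ cycle through
$v_1,\dots,v_N$ with $N=\lceil T^{2/3}\rceil$. The test point has been seen
$n=\lfloor T/N\rfloor\in[T^{1/3}/4,T^{1/3}]$ times. The risk is
$n/(n+\lambda T)^2\ge T^{-1/3}/16$.

\emph{Case $T^{-2/3}<\lambda<1$.} Take $w=v_0$ and no noise. Let
$N=\lceil\lambda^{-1/2}\rceil\le2\lambda^{-1/2}$ and
$M=\lfloor T/(2N)\rfloor$. Since $T\ge8$, we have $M\ge T/(4N)$. The covariate
sequence has period $2T$. For $1\le i\le N$, it equals
\begin{align*}
v_i/\sqrt2\quad&\text{on }E_i=2(i-1)M+\{1,\dots,2M\},\\
(v_i+N^{-1/2}v_0)/\sqrt2\quad&\text{on }F_i=T+2(i-1)M+\{1,\dots,M\},
\end{align*}
and it is zero elsewhere.

Suppose that the test position lies in $F_i$. For $j<i$, the $T$ preceding
positions contain all of $F_j$ and none of $E_j$. They contain $n_E>M$ points of
$E_i$ and $n_F<M$ points of $F_i$. They contain no point of $F_j$ for $j>i$, so
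the fitted coefficient of such a $v_j$ is zero. Write the fitted vector as
$(1-z)v_0+\sum_{j\le i}c_jv_j$, and put $\mu'=2\lambda T$. The ridge objective,
multiplied by $2T$, is
\[
\sum_{j<i}\Big[M\Big(c_j-\frac z{\sqrt N}\Big)^2+\mu'c_j^2\Big]
+\Big[n_F\Big(c_i-\frac z{\sqrt N}\Big)^2+(n_E+\mu')c_i^2\Big]+\mu'(1-z)^2 .
\]
Minimizing over the $c_j$ leaves $\Lambda z^2+\mu'(1-z)^2$ for some
$\Lambda\ge0$. The choice $c_j=z/\sqrt N$ for $j<i$ and $c_i=0$ shows that
$\Lambda\le\mu'+M/N\le2\mu'$, where we used $N^2\lambda\ge1$. At the minimum,
therefore,
\[
z=\frac{\mu'}{\mu'+\Lambda}\ge\frac13,\qquad
c_i=\frac{n_F}{n_E+n_F+\mu'}\cdot\frac z{\sqrt N}\le\frac z{2\sqrt N}.
\]
The squared test error is $(c_i-z/\sqrt N)^2/2\ge1/(72N)$. The test position
lies in some $F_i$ with probability $NM/(2T)\ge1/8$. Hence
$\cE_1(\hat f)\ge1/(576N)\ge\sqrt\lambda/1152\ge T^{-1/3}/1152$.

The minimax rate $T^{-1/2}$ is Theorem~\ref{thm:minimax}(i) with $H=1$ and
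$\bar\tau=T$. \qed

\end{document}
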